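# The Rate-Distortion Risk for Arbitrary Priors at Distortions up to the Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that noisy data is compressed by a code attaining Shannon's rate-distortion (RD) function, and that a latent signal is then estimated from the compressed data. Kipnis, Rini and Goldsmith proposed to evaluate the resulting risk under the RD-achieving distribution. They justified this for Lipschitz estimators and for codes whose output distribution is close in relative entropy to the RD-achieving one. We characterize the Bayes risk without either restriction in the following model. The data is an arbitrary random vector of length $n$ plus memoryless Gaussian or $q$-ary symmetric noise, and the quadratic or Hamming distortion is at most the noise level. The prior need not be independent, stationary or concentrated. We consider squared-error and bounded coordinatewise losses, and tasks that are stable under a small amount of additional noise. For these, every good code has the same asymptotic Bayes risk as the RD-achieving distribution once each is allowed $o(n)$ further bits. No further bits are needed when the stable task is to estimate the clean vector, or when the regression function is Lipschitz. In the Gaussian setting, the conclusion fails for some prior at every distortion above the noise level, and it can fail without noise stability. The proof combines transportation-cost inequalities with an analytic continuation in the accuracy of the description.

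**Index Terms.** Source coding; compress and estimate; good rate-distortion codes; high-dimensional estimation; Shannon lower bound.

## I. Introduction

Data is often compressed before anyone decides what to infer from it. A latent signal $\theta$ gives rise to data $Y$, a compressor maps $Y$ to a message $M$, and an estimator forms $\hat\theta$ from $M$:
$$
\theta\;\longrightarrow\;Y\;\longrightarrow\;M\;\longrightarrow\;\hat\theta .
$$
Suppose we know only that the compressor is *good*, meaning that it attains the RD function of $Y$. Does this determine how well $\theta$ can be estimated?

Kipnis, Rini and Goldsmith [1] proposed that it does. Their candidate for the risk is the *RD risk*, obtained by replacing $M$ with the output $Z^*$ of the RD-achieving channel. Their theorem compares the forward channel of the code with that channel, and it requires the two output distributions to be within relative entropy $o(n)$. This requirement is severe for a fixed codebook. For $n$ fair coin flips compressed at rate $R<\log 2$, the divergence is at least $n(\log 2-R)$.

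In this paper we answer the question for all good codes, including deterministic ones, when the data is a noisy version of an arbitrary high-dimensional vector $X$ and the distortion is at most the noise level. Under a noise-stability condition, the Bayes risk for $X$ is the RD risk. Other noise-stable tasks behave in the same way up to $o(n)$ bits.

### Forward vs. Backward Channels

Although the forward channel of a good code may be far from the RD-achieving one, its backward channel is close [5]. For a regular task, the Bayes risk is therefore close to $\mathbb E[r(Z)]$, where $Z$ is the reconstruction and $r(z)$ is the Bayes risk under the ideal posterior given $z$. The RD risk is $\mathbb E[r(Z^*)]$.

If the model is memoryless and the loss is separable, then $r$ is additive, and it suffices to compare the empirical distributions of $Z$ and $Z^*$. For a structured prior, $r$ depends jointly on all $n$ coordinates. The laws of $Z$ and $Z^*$ may be far apart even in Wasserstein distance, so Lipschitz continuity of $r$ does not settle the matter.

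We avoid comparing these two laws. Instead, we add a little noise to the data, split the total reconstruction error into many exchangeable increments, and reveal a fraction of them to the estimator. When almost all increments are revealed, the code no longer matters. After conditioning on $o(n)$ suitable bits, the moments of the estimator are asymptotically bounded analytic functions of the revealed fractions. Analytic continuation then removes all the increments.

### Example: Nonlinear Features of Gaussian Data

Let $Y$ consist of $n$ independent standard normal variables, compressed at distortion $D=e^{-2R}$. Let $u_1,\dots,u_m$ be unit vectors satisfying $\sum_j\langle u_j,y\rangle^2\le K(m/n)|y|^2$ for all $y$, with $K$ independent of $n$. For a fixed Lipschitz function $\varphi$, we wish to estimate
$$
\theta=m^{-1/2}\big(\varphi(\langle u_1,Y\rangle),\dots,\varphi(\langle u_m,Y\rangle)\big).
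$$
Let $\hat\varphi_k$ be the coefficients of $\varphi$ in the orthonormal Hermite basis. Under the RD-achieving distribution, the minimal mean-squared error (MMSE) is
$$
\sum_{k\ge1}\hat\varphi_k^2\,\big[1-(1-e^{-2R})^k\big]. \tag{1}
$$
Corollary 1 shows that (1) is the limiting MMSE of every good code. This remains true if the code is designed with knowledge of the features.

### Related Works

The RD risk and the use of transportation-cost inequalities to analyze it are due to [1]. Kipnis and Reeves [2] treat high-dimensional data for random spherical codes and Lipschitz estimators. Our results concern all good codes, with the Bayes risk taken over all estimators.

Donoho [3] showed that compressing a memoryless noisy signal at the noise level resembles sampling from its posterior. Weissman and Ordentlich [4] studied the fixed-order empirical distributions of good codes, including for stationary ergodic sources that meet the Shannon lower bound. Empirical distributions of fixed order do not describe the tasks and priors considered here. Our starting point, Proposition 1, is a case of an identity of Kostina and Verdú [5].

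Several ingredients of the proof are known. Conditioning on a small amount of side information, or *pinning*, appears in [10]. Its Gaussian form is due to Eldan [11] and was interpreted through the I-MMSE relation [8] in [12]. We also use an approximate form of the Hoeffding–Efron–Stein decomposition [13] and the conditionally independent copy of Zhang and Yeung [14]. Lemma 2 is close in spirit to the Wasserstein continuity of entropy [15]. The example in Theorem 4(ii) rests on the known MMSE curve of capacity-achieving codes [16].

### Contributions

The first two results below assume memoryless Gaussian or $q$-ary symmetric noise, a distortion no larger than the noise level, and a squared-error or bounded coordinatewise loss.

1. For every noise-stable task, any good code supplemented by $o(n)$ bits does asymptotically as well as any other good code, or as the RD-achieving channel (Theorem 1).
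2. The supplement is unnecessary when the regression function is Lipschitz (Corollary 1). It is also unnecessary for the clean vector and its bounded affine images, provided the clean vector is noise stable (Theorems 2 and 3). In these cases the Bayes risk of every good code equals the RD risk up to $o(1)$.
3. In the Gaussian setting, neither the restriction on the distortion nor noise stability can be dropped (Theorem 4).

### Paper Organization

Section II formulates the problem. Section III collects the tools and states the general theorem. Sections IV and V treat estimation of the clean vector in the discrete and Gaussian settings. Section VI concludes. Most proofs are in the appendices.

### Notation

Logarithms are natural. All objects form sequences indexed by the blocklength $n$, which we usually suppress. The Euclidean norm is $|\cdot|$. For random vectors, $\|U\|=(\mathbb E|U|^2)^{1/2}$, and $(U,U')_2=\mathbb E\langle U,U'\rangle$ is the corresponding inner product. We write $\mathsf{mmse}(U|O)=\|U-\mathbb E[U|O]\|^2$. Relative entropy is $\mathrm{KL}$, and $h$ is entropy or differential entropy as appropriate. The letter $K$ denotes constants independent of $n$. All spaces are standard Borel.

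## II. Problem Formulation

The data takes values in $\mathbb G^n$. We treat two cases, each with an additive distortion measure $d$ and a family of noise distributions satisfying $\nu_s*\nu_t=\nu_{s+t}$.

| Setting | $\mathbb G$ | $d(y,z)$ | $\nu_s$ | Mean distortion $D(s)$ of $\nu_s$ |
|---|---|---|---|---|
| Discrete | $\mathbb Z_q$ | Hamming distance | $e^{-s}\delta_0+(1-e^{-s})\,\mathrm{Unif}(\mathbb Z_q)$ | $(1-1/q)(1-e^{-s})$ |
| Gaussian | $\mathbb R$ | squared Euclidean distance | $\mathcal N(0,s)$ | $s$ |

In both cases there is $\beta=\beta(s)>0$ such that
$$
-\log\nu_s^{n}(w)=n\,h(\nu_s)+\beta\big(d(w,0)-nD(s)\big). \tag{2}
$$

**Assumption A-N** (distortion at most the noise level). *The data is $Y=X+W$, where $W\sim\nu_v^n$ is independent of $X$. The target distortion is $D=D(s)$, where $0<s\le v$ do not depend on $n$.*

The law of $X$ is arbitrary and may change with $n$. In the Gaussian setting we require $\mathbb E|X|^2<\infty$ for each $n$.

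### A. Compression Setup

A *description* is a random variable $M$ generated from $Y$ by a channel, together with a reconstruction $Z=Z(M)\in\mathbb G^n$. Thus $M$ is independent of $(\theta,X)$ given $Y$. A deterministic code is a description. Randomness shared by the encoder and decoder can be included in $M$.

Let $\mathcal R(D)$ be the infimum of $I(Y;Z)$ subject to $\mathbb E\,d(Y,Z)\le nD$. The *redundancy* of a description is
$$
\delta_n=\frac1n\Big[I(Y;M)-\mathcal R(D)+\beta\big(\mathbb E\,d(Y,Z)-nD\big)\Big].
$$
We call the description *good* if $\delta_n\to0$. In particular, a code is good if its entropy or log-size is at most $\mathcal R(D)+o(n)$ and its distortion is at most $nD+o(n)$. Appending a function of $Y$ with $e^{o(n)}$ values preserves goodness.

### B. Rate-Distortion Setup

Write $W=W_1+W_2$ with independent $W_1\sim\nu_{v-s}^n$ and $W_2\sim\nu_s^n$. Let $Z^*$ be the description drawn from the conditional law of $X+W_1$ given $Y$. Then $Y-Z^*\sim\nu_s^n$ is independent of $Z^*$.

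**Proposition 1** (properties of good descriptions; cf. [5]). *Under A-N, $\mathcal R(D)=h(Y)-nh(\nu_s)$, and $Z^*$ attains this value. Every description satisfies*
$$
\mathbb E\,\mathrm{KL}\big(P_{Y|M}\,\|\,\nu_s^n(\cdot-Z)\big)=n\delta_n. \tag{3}
$$

*Proof.* By (2), the left side of (3) equals
$$
I(Y;M)-h(Y)+nh(\nu_s)+\beta\big(\mathbb E\,d(Y,Z)-nD\big).
$$
It is nonnegative for every description. It vanishes for $Z^*$, whose distortion is $nD$. ∎

### C. The Rate-Distortion Risk

A *task* consists of a variable $\theta$, jointly distributed with $Y$, and a loss. We allow two types, in which the dimension $m=m_n$ is arbitrary. Each has an associated vector $\bar\theta$.

* **Quadratic tasks.** Here $\theta\in\mathbb R^m$, the loss is $|\theta-\hat\theta|^2$, and the sequence $|\theta|^2$ is uniformly integrable. We set $\bar\theta=\theta$.
* **Coordinatewise tasks.** Here $\theta\in\Theta^m$ for a fixed finite set $\Theta$, and the loss is $m^{-1}\sum_j\ell(\theta_j,\hat\theta_j)$ for a fixed bounded $\ell$. We set $\bar\theta(j,b)=m^{-1/2}\mathbf 1\{\theta_j=b\}$.

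Let $\mathsf R(O)$ be the infimum of the expected loss over all estimators based on an observation $O$. Then $\mathsf R(M)$ is the optimal *compress-and-estimate risk*, and $\mathsf R(Z^*)$ is the *Bayes RD risk* of [1]. We also define
$$
\mathsf R_\kappa(M)=\inf_f\mathsf R\big(M,f(Y)\big),
$$
where $f$ ranges over functions taking at most $e^{\kappa n}$ values.

Let $Y_t$ denote $Y$ plus independent noise with law $\nu_t^n$.

**Assumption A-S** (noise stability). *The quantity*
$$
\varepsilon(t)=\limsup_{n\to\infty}\big\|\mathbb E[\bar\theta|Y]-\mathbb E[\bar\theta|Y_t]\big\|
$$
*tends to zero as $t\downarrow0$.*

The squared norm here equals $\mathsf{mmse}(\bar\theta|Y_t)-\mathsf{mmse}(\bar\theta|Y)$. Suppose that $W$ is independent of $(\theta,X)$ and that the MMSE has a limit at every noise level $v$. By Helly's theorem, this can always be arranged along a subsequence. Then A-S holds at every continuity point of the limit. Since the limit is monotone, only countably many noise levels are excluded, namely first-order phase transitions of the estimation problem.

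## III. Transportation-Theoretic Interlude and the General Result

### A. Transportation-Cost Inequalities

**Proposition 2** (Marton [6], Talagrand [7]).

*(i) If $Q$ is a product measure on $n$ finite coordinates, then any $P$ can be coupled with $Q$ so that the expected number of differing coordinates is at most $\sqrt{n\,\mathrm{KL}(P\|Q)/2}$.*

*(ii) If $Q$ is a Gaussian measure with covariance at most $cI$, then any $P$ can be coupled with $Q$ so that the expected squared distance is at most $2c\,\mathrm{KL}(P\|Q)$.*

We apply these bounds conditionally and then average. Together with (3), they show that every good description admits a coupling with
$$
\tilde Y=Z+N,\qquad N\sim\nu_s^n\text{ independent of }M,\qquad \mathbb E\,d(Y,\tilde Y)=o(n). \tag{4}
$$

To convert side information into a short message, we use the following result.

**Proposition 3** (Li and El Gamal [9]). *If $I=I(Y;S)<\infty$, then $(Y,S)$ can be realized with $S=g(Y,\Omega)$, where $\Omega$ is independent of $Y$ and $H(S|\Omega)\le I+\log(I+1)+K$ for an absolute constant $K$.*

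### B. Pinning

A change of $o(n)$ in relative entropy can alter a general conditional expectation completely. The next lemma removes this sensitivity.

Let $T$ be a sequence of random vectors with $\sup_n\|T\|<\infty$. Put
$$
S_\lambda=\sqrt{\lambda n}\,T+G_0,
$$
where $G_0$ is a fresh standard normal vector. A *pinning* is a sequence $S=S_{\lambda_n}$ with $\lambda_n\to0$. It satisfies $I(T;S)\le\lambda_nn\|T\|^2/2=o(n)$.

We say that $S$ *saturates* an observation $O$ if, for every sequence $O'$ jointly distributed with $(T,O,S)$,
$$
I(T;O'|O,S)=o(n)\quad\Longrightarrow\quad\big\|\mathbb E[T|O,S,O']-\mathbb E[T|O,S]\big\|\to0. \tag{5}
$$

**Lemma 1.** *Given countably many sequences of observations, every subsequence has a further subsequence along which a single pinning saturates all of them.*

After pinning, conditional expectations are continuous under small transport of the observation.

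**Lemma 2.** *Let $U,\tilde U\in\mathbb G^n$ be jointly distributed with $(T,M)$ and satisfy $\mathbb E\,d(U,\tilde U)=o(n)$. In the Gaussian setting, assume also that each of $U,\tilde U$ has a representation $U_0+\sqrt a\,G_1$, where $a>0$ is fixed and $G_1$ is standard normal and independent of $(T,M,U_0)$. Then there are finitely many observations such that every pinning $S$ saturating them satisfies*
$$
\big\|\mathbb E[T|M,U,S]-\mathbb E[T|M,\tilde U,S]\big\|\to0 .
$$

Both lemmas are proved in Appendix A.

### C. Good Codes and the RD Risk

**Theorem 1.** *Assume A-N, and consider a quadratic or coordinatewise task satisfying A-S. For any two good descriptions $M$ and $M'$, there are functions $f_n$ taking $e^{o(n)}$ values such that*
$$
\limsup_{n\to\infty}\big[\mathsf R(M,f_n(Y))-\mathsf R(M')\big]\le0. \tag{6}
$$
*Consequently, every good description satisfies*
$$
\lim_{\kappa\downarrow0}\limsup_{n\to\infty}\mathsf R_\kappa(M)=\lim_{\kappa\downarrow0}\limsup_{n\to\infty}\mathsf R_\kappa(Z^*). \tag{7}
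$$

The proof is in Appendix B. The right side of (7) is thus the smallest asymptotic risk of any good description, and every good code attains it after an increase of $o(1)$ in its rate.

The extra bits cannot be omitted in this generality. Let $Y$ be standard normal and let $\theta$ be its first coordinate. A good code may ignore this coordinate or describe it almost perfectly. The following condition excludes such tasks.

**Corollary 1.** *Assume A-N. Consider a quadratic or coordinatewise task whose regression function $g(y)=\mathbb E[\bar\theta|Y=y]$ satisfies*
$$
|g(y)-g(y')|^2\le K\,d(y,y')/n\qquad\text{for all }y,y'. \tag{8}
$$
*Let $\phi^*(z)=\int g(z+w)\,\nu_s^n(dw)$, which is the conditional mean of $\bar\theta$ given $Z^*=z$. Then every good description satisfies*
$$
\mathsf R(M)-\mathsf R(Z^*)\to0,\qquad \big\|\mathbb E[\bar\theta|M]-\phi^*(Z)\big\|\to0 .
$$

*Proof.* By (4) and (8), $\mathbb E[\bar\theta|M]=\mathbb E[g(Y)|M]$ is within $o(1)$ of $\mathbb E[g(\tilde Y)|M]=\phi^*(Z)$. The same holds for the good description $(M,f_n(Y))$, which has the same reconstruction. Hence $\mathsf R(M,f_n(Y))=\mathsf R(M)+o(1)$ whenever $f_n$ takes $e^{o(n)}$ values.

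Assumption A-S holds because
$$
\big\|g(Y)-\mathbb E[g(Y)|Y_t]\big\|^2\le\|g(Y)-g(Y_t)\|^2\le Kt .
$$
Now apply (6) to $M$ and $Z^*$ in both orders. ∎

Under (8), the estimator designed for the RD-achieving distribution is therefore asymptotically optimal for every good code.

For an arbitrary prior, the regression function of the clean vector $X$ need not satisfy (8). The next two sections show that the extra bits are nevertheless unnecessary for estimating $X$.

## IV. Discrete Setting

Define $\bar X(i,b)=n^{-1/2}\mathbf 1\{X_i=b\}$ for $1\le i\le n$ and $b\in\mathbb Z_q$.

**Theorem 2.** *In the discrete setting, assume A-N and suppose that $\bar X$ satisfies A-S. Consider a quadratic or coordinatewise task with $\bar\theta=A_n\bar X+b_n$, where $A_n,b_n$ are deterministic and the operator norms of $A_n$ are bounded. Then every good description satisfies*
$$
\mathsf R(M)-\mathsf R(Z^*)\to0 .
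$$

The proof is in Appendix C.

### A. Discussion

Theorem 2 includes estimation of $X$ under Hamming loss or any other bounded coordinatewise loss. The prior may be a random field, a distribution on a graph, or the uniform distribution on a codebook. The only condition on it is A-S, which concerns the uncompressed estimation problem.

### B. Example: A Codeword under Bit-Flip Noise

Let $X$ be uniform on a binary code, and let $Y$ be its output through a binary symmetric channel with crossover probability $\alpha\in(0,1/2)$. Suppose the code has vanishing bit-error rate at some crossover probability in $(\alpha,1/2)$. Then A-S holds.

For $0<D\le\alpha$, the pair $(Y,Z^*)$ has the law of $(Y,X+W_1)$. Both $Y$ and $X+W_1$ determine $X$ with vanishing bit-error rate. Hence the estimate of $X$ made from $Y$ can be recovered from $Z^*$ with vanishing bit-error rate, and the RD risk tends to zero. By Theorem 2, every good compressor of $Y$ at such a distortion preserves the codeword up to a vanishing fraction of its bits.

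## V. Quadratic Gaussian Setting

Write $v=\sigma^2$ and $\bar X=X/\sqrt n$. Assumption A-N now requires $0<D\le\sigma^2$.

**Theorem 3.** *In the Gaussian setting, assume A-N and suppose that $\bar X$ satisfies A-S. Consider a quadratic or coordinatewise task with $\bar\theta=A_n\bar X+b_n$, where $A_n,b_n$ are deterministic and the operator norms of $A_n$ are bounded. Then every good description satisfies $\mathsf R(M)-\mathsf R(Z^*)\to0$.*

*In particular, if $|X|^2/n$ is uniformly integrable, then*
$$
\mathsf{mmse}(X|M)=\mathsf{mmse}(X|Z^*)+o(n).
$$

The proof is in Appendix C. The next theorem shows that both assumptions are needed, here and in Theorem 1. Its proof is in Appendix D.

**Theorem 4.** *Fix $\sigma>0$ and let $Y=X+W$ with independent $W\sim\mathcal N(0,\sigma^2I)$. Below, $f_n$ is any sequence of functions taking $e^{o(n)}$ values.*

*(i) Let $D>\sigma^2$ and let $n$ be even. There are priors with $|X|^2=O(n)$ for which $\bar X$ satisfies A-S, and deterministic codes $M,M'$, each with log-size at most $\mathcal R(D)+o(n)$ and distortion $nD+o(n)$, with the following property. For the quadratic task of estimating the first half of $\bar X$,*
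$$
\mathsf R(M')\to0,\qquad \mathsf R(M,f_n(Y))\to D-\sigma^2 .
$$

*(ii) Let $D=\sigma^2$. There are priors with $|X|^2\le n$ and good descriptions $M,M'$ such that, for the quadratic task $\theta=\bar X$,*
$$
\mathsf R(M')\to0,\qquad \liminf_{n\to\infty}\mathsf R(M,f_n(Y))>0 .
$$

### A. Discussion

Theorems 3 and 4(i) identify $D=\sigma^2$, the level singled out by Donoho [3], as an exact threshold. It is the largest distortion at which the conclusion of Theorem 3 holds for every noise-stable prior.

Particular priors may allow larger distortions. For example, Theorem 1 and Corollary 1 cover the Gaussian data of [1] at every fixed water level $\eta>0$.

To see this, work in an eigenbasis of the covariance, with eigenvalues $\lambda_i>0$, and put $D_i=\min(\lambda_i,\eta)$. The rescaled data $(Y_i/\sqrt{D_i})_i$ satisfies A-N with $v=s=1$. Its RD function at this distortion equals the original one, $\frac12\sum_i\log(\lambda_i/D_i)$. The errors $e_i=\mathsf{mmse}(Y_i|M)$ satisfy $e_i\le\lambda_i$, so
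$$
\sum_i\frac{e_i-D_i}{D_i}\le\frac1\eta\sum_i(e_i-D_i).
$$
Hence a description attaining the original rate and distortion within $o(n)$ is good for the rescaled data, with the conditional mean as its reconstruction. Since $D_i\le\eta$, both A-S and (8) survive the rescaling.

### B. Example: Linear Measurements

Let $Y=Hu+W$, where $H$ is a known matrix, $u$ has an arbitrary prior, and $|u|^2/n$ is uniformly integrable. Take $\theta=u/\sqrt n$ and $D\le\sigma^2$.

If $H$ has a left inverse of bounded norm and $Hu/\sqrt n$ satisfies A-S, then Theorem 3 gives the MMSE of $u$ for every good code. If $H$ has a kernel, as in compressed sensing, Theorem 1 still applies whenever $\theta$ satisfies A-S.

## VI. Conclusions

We studied estimation from optimally compressed noisy data under arbitrary priors. For Gaussian or $q$-ary symmetric noise, distortions up to the noise level, and noise-stable quadratic or coordinatewise tasks, the RD-achieving distribution determines the Bayes risk up to $o(n)$ bits. For the clean vector and for Lipschitz regression functions, it does so without these bits. In the Gaussian setting, the restriction to the noise level is sharp.

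The argument is asymptotic and gives no explicit rate of convergence. It also relies on the backward channel being additive and infinitely divisible. Quantitative bounds and extensions to other backward channels remain open.

## Appendix A. Proofs of Lemmas 1 and 2

### Proof of Lemma 1

The I-MMSE relation [8] states that
$$
I(T;S_\lambda|O)=\frac n2\int_0^\lambda\mathsf{mmse}(T|O,S_\gamma)\,d\gamma .
$$
The integrand is nonincreasing. Hence, for any $O'$ and for $S_\lambda$ with fresh noise,
$$
\begin{aligned}
\frac{\lambda n}2\,\mathsf{mmse}(T|O,O')&\ge I(T;S_\lambda|O,O')\\
&\ge I(T;S_\lambda|O)-I(T;O'|O)\\
&\ge\frac{\lambda n}2\,\mathsf{mmse}(T|O,S_\lambda)-I(T;O'|O).
\end{aligned}\tag{9}
$$

Pass to a subsequence along which $\mathsf{mmse}(T|O,S_{1/k})$ converges for every integer $k\ge1$ and every $O$ in the family. As $k\to\infty$, these limits increase to a number $m_O$. Let $k_n\to\infty$ slowly enough that $S=S_{1/k_n}$ satisfies $\mathsf{mmse}(T|O,S)\to m_O$ for every $O$.

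Suppose that $I(T;O'|O,S)=o(n)$. Then $I(T;S,O'|O)=o(n)$. Apply (9) with $(S,O')$ in place of $O'$ and with $\lambda=1/k$. Letting $n\to\infty$ and then $k\to\infty$ gives
$$
\liminf_n\mathsf{mmse}(T|O,S,O')\ge m_O .
$$
The conclusion of (5) follows by the Pythagorean theorem. ∎

### Proof of Lemma 2

Write $T[O]=\mathbb E[T|O,S]$, $O=(M,U)$ and $\tilde O=(M,\tilde U)$. For observations $O_1,O_2$ that, jointly with $T$, are independent of the pinning noise,
$$
I(T;O_2|O_1,S)\le I(T,S;O_2|O_1)=I(T;O_2|O_1).
$$
It therefore suffices to verify the hypothesis of (5) without conditioning on $S$.

In the discrete setting, $U-\tilde U$ has expected weight $o(n)$, so its entropy is $o(n)$. This entropy bounds both $I(T;O|\tilde O)$ and $I(T;\tilde O|O)$. If $S$ saturates $O$ and $\tilde O$, then $T[O]$ and $T[\tilde O]$ are both within $o(1)$ of $T[O,\tilde O]$.

In the Gaussian setting, choose $\tau=\tau_n\to0$ with $\|U-\tilde U\|^2/\tau=o(n)$. For a fresh standard normal vector $G$, put
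$$
O^+=(M,U+\sqrt\tau G),\qquad \tilde O^+=(M,\tilde U+\sqrt\tau G).
$$
Let $S$ saturate $O,\tilde O,O^+,\tilde O^+$. The capacity bound for the Gaussian channel gives
$$
I(T;O^+|\tilde O)\le\frac{\|U-\tilde U\|^2}{2\tau}=o(n).
$$
Using $U=U_0+\sqrt aG_1$, we also have
$$
\begin{aligned}
I(T;O|O^+)&\le h(U|O^+)-h(U|O^+,U_0)\\
&\le h(\sqrt\tau G)-h\big(\sqrt aG_1\,\big|\,\sqrt aG_1+\sqrt\tau G\big)\\
&=\frac n2\log(1+\tau/a)=o(n).
\end{aligned}
$$
Since $T[O,O^+]=T[O]$, saturation yields
$$
\|T[\tilde O,O^+]-T[\tilde O]\|\to0,\qquad\|T[O]-T[O^+]\|\to0. \tag{10}
$$
Now $T[O^+]$ is an orthogonal projection of $T[\tilde O,O^+]$, so $\|T[O]\|\le\|T[\tilde O]\|+o(1)$. By symmetry, the reverse inequality holds too. Therefore
$$
\|T[\tilde O,O^+]-T[O^+]\|^2=\|T[\tilde O,O^+]\|^2-\|T[O^+]\|^2\to0 .
$$
Together with (10), this proves the lemma. ∎

## Appendix B. Proof of Theorem 1

Fix $t>0$ with $t/s$ rational. Put $Y'=Y_t$ and $T=\mathbb E[\bar\theta|Y']$. In Steps 1–5 we show that every subsequence has a further subsequence and a pinning $S$ of $T$ for which
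$$
\limsup_n\big|\mathsf R(M,S)-\mathsf R(M',S)\big|\le K\varepsilon(t), \tag{11}
$$
with $K$ independent of $t$. Step 6 replaces $S$ by a short message.

**Step 1: Reduction to moments.** For $O=(M,S)$ or $O=(M',S)$, the chain $\theta-Y-O$ is Markov. Hence
$$
\big\|\mathbb E[\bar\theta|O]-\mathbb E[T|O]\big\|\le\big\|\mathbb E[\bar\theta|Y]-T\big\|\le\varepsilon(t)+o(1). \tag{12}
$$

For a quadratic task, $\mathsf R(O)=\|\theta\|^2-\|\mathbb E[\theta|O]\|^2$. In this case set $k=2$ and $\Lambda(U_1,U_2)=(U_1,U_2)_2$.

For a coordinatewise task, $\mathsf R(O)=m^{-1}\sum_j\mathbb E\,L(p_j)$. Here $p_j$ is the posterior of $\theta_j$ given $O$, and $L(p)=\inf_a\sum_bp(b)\ell(b,a)$. The function $L$ is Lipschitz on the simplex, so it is a uniform limit of polynomials. In this case consider the countable family of multilinear forms
$$
\Lambda(U_1,\dots,U_k)=m^{k/2-1}\sum_{j=1}^m\mathbb E\prod_{l=1}^kU_l(j,b_l),\qquad k\ge1,\quad b_1,\dots,b_k\in\Theta .
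$$

In both cases, (11) follows from (12) once we prove, for every such $\Lambda$, that
$$
\Lambda\big(\mathbb E[T|M,S],\dots,\mathbb E[T|M,S]\big)-\Lambda\big(\mathbb E[T|M',S],\dots,\mathbb E[T|M',S]\big)\to0. \tag{13}
$$

We use one bound on these forms. If all arguments except one, say $U$, are convex combinations of conditional expectations of $T$, then
$$
|\Lambda(\dots,U,\dots)|\le K\|U\|. \tag{14}
$$
This holds for complex $U$ as well. It follows from the Cauchy–Schwarz inequality, since in the coordinatewise case the other arguments have entries in $[0,m^{-1/2}]$.

**Step 2: Exchangeable increments.** Let $J$ range over the positive integers for which $J_0=Js/(s+t)$ is an integer. We give the construction for $M$ and repeat it for $M'$.

Given $M$, let $Q_M$ be the law under which $\xi_1,\dots,\xi_J$ are independent with distribution $\nu_{(s+t)/J}^n$ and
$$
Y'=Z+\xi_1+\dots+\xi_J .
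$$
Starting from the actual pair $(M,Y')$, draw $\xi=(\xi_1,\dots,\xi_J)$ from $Q_M(\cdot\,|Y')$. These increments are exchangeable given $(M,Y')$. By (3) and data processing,
$$
\mathbb E\,\mathrm{KL}\big(P_{\xi|M}\,\|\,Q_M\big)=\mathbb E\,\mathrm{KL}\big(P_{Y'|M}\,\|\,\nu_{s+t}^n(\cdot-Z)\big)\le n\delta_n. \tag{15}
$$
For $A\subseteq[J]=\{1,\dots,J\}$, put $O_A=(M,(\xi_j)_{j\in A})$.

The noise that was actually added can be written as $Y'=Y+\sum_{j>J_0}\zeta_j$. Here the $\zeta_j$ are independent, have law $\nu^n_{(s+t)/J}$, and are independent of $(Y,M)$. Given $M$, the divergence of the law of $(Y',\zeta)$ from the $Q_M$-law of $(Y',(\xi_j)_{j>J_0})$ has mean $n\delta_n$. By the chain rule, the mean divergence conditioned on $(M,Y')$ is at most $n\delta_n$.

Given $(M,Y')$, the law of $(\xi_j)_{j>J_0}$ is a product over the $n$ coordinates. In the Gaussian setting it is Gaussian with covariance at most $(s+t)I$. Proposition 2 therefore provides a coupling, conditional on $(M,Y')$, with
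$$
\sum_{j>J_0}\mathbb E\,d(\xi_j,\zeta_j)=o(n). \tag{16}
$$

For $A\supsetneq[J_0]$, define
$$
U_A=Y'-\sum_{j\notin A}\xi_j,\qquad\tilde U_A=Y'-\sum_{j\notin A}\zeta_j .
$$
These coincide if $A=[J]$. Otherwise they satisfy the hypotheses of Lemma 2. Indeed, (16) gives $\mathbb E\,d(U_A,\tilde U_A)=o(n)$. In the Gaussian setting, $U_A$ given $(M,Y')$ and $\tilde U_A$ given $(M,Y,Y')$ are Gaussian, with covariances that are fixed positive multiples of the identity.

By Lemma 1, choose a subsequence and a pinning $S$ that saturates every $O_A$ and every observation required by Lemma 2. We do this for all $J$ and for both descriptions, using the same $\lambda_n$. Set
$$
T_A=\mathbb E[T|O_A,S].
$$
In Steps 3 and 4, $J$ is fixed while $n\to\infty$.

**Step 3: An orthogonal decomposition.** We claim that
$$
(T_A,T_B)_2=\|T_{A\cap B}\|^2+o(1). \tag{17}
$$
Put $C=A\cap B$. A conditional mutual information is at most the divergence from any product law. Thus (15) gives
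$$
I(\xi_{A\setminus C};\xi_{B\setminus C}\,|\,O_C,S)\le I(\xi_{A\setminus C};\xi_{B\setminus C}\,|\,O_C)+I(T;S)=o(n).
$$
Draw $\xi'$ from the conditional law of $\xi_{B\setminus C}$ given $(O_A,S)$, conditionally independently of $T$. By data processing, $I(T;\xi'|O_C,S)=o(n)$.

Let $T_B'$ be the function defining $T_B$, evaluated at $(O_C,\xi',S)$. Then
$$
(T_A,T_B)_2=(T_A,T_B')_2=(T,T_B')_2=(T_C,T_B')_2+o(1).
$$
The first equality holds because $(O_A,S,\xi')$ has the law of $(O_A,S,\xi_{B\setminus C})$. The second holds because $\mathbb E[T|O_A,S,\xi']=T_A$. The third uses saturation of $O_C$. Finally, $(T_C,T_B')_2=(T_C,T_B)_2=\|T_C\|^2$, which proves (17).

Define
$$
T^C=\sum_{B\subseteq C}(-1)^{|C\setminus B|}\,T_B,\qquad\text{so that}\qquad T_A=\sum_{C\subseteq A}T^C .
$$
Suppose $C\ne C'$, say $j\in C\setminus C'$. Expand $(T^C,T^{C'})_2$ using (17). The terms for $B$ and $B\cup\{j\}$ cancel up to $o(1)$, so the vectors $T^C$ are asymptotically orthogonal.

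For complex $r$, put $T(r)=\sum_Cr^{|C|}T^C$. Uniformly over $|r|\le1$,
$$
\|T(r)\|^2\le\sum_C\|T^C\|^2+o(1)=\|T_{[J]}\|^2+o(1)\le\|T\|^2+o(1). \tag{18}
$$
For $r\in[0,1]$, the vector $T(r)$ is the average of $T_A$ over a random set $A$ containing each index independently with probability $r$. In particular, $T(0)=\mathbb E[T|M,S]$.

**Step 4: The code does not matter for large sets.** Let $A\supsetneq[J_0]$. Given $(M,U_A)$, the increments indexed by $A$ are independent of $Y'$. Hence $T_A=\mathbb E[T|M,U_A,S]$.

Also, $Y'$ equals $\tilde U_A$ plus noise independent of $(M,\tilde U_A)$. Hence $\mathbb E[T|M,\tilde U_A,S]=\mathbb E[T|\tilde U_A,S]$. Lemma 2 now gives
$$
\big\|T_A-\mathbb E[T|\tilde U_A,S]\big\|\to0. \tag{19}
$$
The joint law of the vectors $\mathbb E[T|\tilde U_A,S]$ does not involve the description. By (14) and (19), the values of $\Lambda(T_{A_1},\dots,T_{A_k})$ for $M$ and $M'$ differ by $o(1)$ whenever every $A_l$ strictly contains $[J_0]$.

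By exchangeability, we may permute the indices in all the sets simultaneously. The same conclusion therefore holds whenever
$$
|A_1\cap\dots\cap A_k|>J_0. \tag{20}
$$

**Step 5: Analytic continuation.** Consider $\Lambda(T(r_1),\dots,T(r_k))$ for $M$, minus the same expression for $M'$. For fixed $J$ and $\Lambda$, this is a polynomial whose coefficients are bounded in $n$. Pass to a further subsequence along which it converges for every $J$ and $\Lambda$. Call the limit $H_J(r_1,\dots,r_k)$. It has three properties.

(a) By (14) and (18), $|H_J|\le K$ whenever one variable lies in the closed unit disc and the others lie in $[0,1]$. The constant does not depend on $J$.

(b) Let $\mathcal I$ be the interval $\big((s/(s+t))^{1/k},\,1\big)$. Then $H_J\to0$ pointwise on $\mathcal I^k$ as $J\to\infty$. Indeed, $\Lambda(T(r_1),\dots,T(r_k))$ is the average of $\Lambda(T_{A_1},\dots,T_{A_k})$ over independent random sets of densities $r_1,\dots,r_k$. Since $\prod_lr_l>J_0/J$, condition (20) holds with probability tending to one. The remaining terms are bounded by (14).

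(c) The value $H_J(0,\dots,0)$ is the limit of the left side of (13). In particular, it does not depend on $J$.

Fix $r_2,\dots,r_k\in\mathcal I$. By (a), (b) and Vitali's convergence theorem, $H_J(r_1,r_2,\dots,r_k)\to0$ for every $r_1$ in the open unit disc. In particular this holds at $r_1=0$. Set $r_1=0$ and repeat the argument in $r_2$, and so on. We obtain $H_J(0,\dots,0)\to0$. By (c), this proves (13), and hence (11).

**Step 6: Replacing the pinning by a message.** The pinning is independent of $(\theta,M)$ given $Y$, and $I(Y;S)\le I(T;S)=o(n)$. By Proposition 3, we may write $S=g(Y,\Omega)$ with $\Omega$ independent of $(\theta,Y,M)$ and $H(S|\Omega)=o(n)$.

Fix $\kappa>0$ and put $N=\lfloor e^{\kappa n}\rfloor$. Given $\Omega$, transmit $S$ if it is one of its $N-1$ most likely values, and transmit a failure symbol otherwise. Each omitted value has conditional probability at most $1/N$. Failure therefore has probability at most $H(S|\Omega)/\log N=o(1)$.

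On failure, use a fixed estimate, taken to be zero for a quadratic task. By uniform integrability or boundedness of the loss, this increases the risk by $o(1)$. Fixing a favorable value of $\Omega$ and using (11), we get
$$
\mathsf R_\kappa(M)\le\mathsf R(M,S)+o(1)\le\mathsf R(M',S)+K\varepsilon(t)+o(1)\le\mathsf R(M')+K\varepsilon(t)+o(1).
$$
The initial subsequence was arbitrary, and $t$ can be taken arbitrarily small. By A-S,
$$
\limsup_n\big[\mathsf R_\kappa(M)-\mathsf R(M')\big]\le0\qquad\text{for every }\kappa>0 .
$$
Letting $\kappa=\kappa_n\to0$ slowly enough proves (6).

For (7), a diagonal choice gives functions $f_n'$ with $e^{o(n)}$ values such that
$$
\limsup_n\mathsf R(M',f_n'(Y))\le\lim_{\kappa\downarrow0}\limsup_n\mathsf R_\kappa(M').
$$
Apply (6) with the good description $(M',f_n'(Y))$ in place of $M'$, and then exchange the roles of $M$ and $M'$. Taking $M'=Z^*$ gives (7). ∎

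## Appendix C. Proofs of Theorems 2 and 3

Let $M$ be good, and let $M^+=(M,f_n(Y))$, where $f_n$ takes $e^{o(n)}$ values. It suffices to show that
$$
\big\|\mathbb E[\bar X|M^+]-\mathbb E[\bar X|M]\big\|\to0. \tag{21}
$$
Indeed, both A-S and (21) pass from $\bar X$ to $\bar\theta=A_n\bar X+b_n$. Thus $\mathsf R(M^+)=\mathsf R(M)+o(1)$, and the theorems follow by applying (6) to $M$ and $Z^*$ in both orders.

Fix $a>0$. In each setting we construct a level $t=t_n\in[a,2a]$, a vector $\hat Y_t$ equal to $Z$ plus noise independent of $M^+$, and a function $\Psi$, such that
$$
\big\|\mathbb E[\bar X|Y_t]-\Psi(\hat Y_t)\big\|\to0. \tag{22}
$$
Let $\varepsilon$ now refer to $\bar X$. By (22), the vector $\mathbb E[\bar X|M^+]=\mathbb E\big[\mathbb E[\bar X|Y]\,\big|\,M^+\big]$ is within $\varepsilon(2a)+o(1)$ of $\mathbb E[\Psi(\hat Y_t)|M^+]$. The latter is a function of $Z$, hence of $M$. Since $\mathbb E[\bar X|M]$ is the best approximation among functions of $M$, letting $a\downarrow0$ proves (21).

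In both constructions, $\tilde Y$ is the coupling (4) for the good description $M^+$.

### Discrete Setting

Put $\Delta=\tilde Y-Y$. It has expected weight $o(n)$, so $H(\Delta)=o(n)$. Form $Y_t$ with fresh noise and put $\hat Y_t=Y_t+\Delta$.

Let $c_i$ be the conditional law of the $i$th coordinate of $Y_t$ given its other coordinates. Let $c_i^\Delta$ be the same law when $\Delta$ is also given. Define $\hat c_i$ and $\hat c_i^\Delta$ similarly from $\hat Y_t$.

The noise resamples each coordinate uniformly at rate one. Differentiating the entropy gives
$$
\frac d{dt}H(Y_t)=\sum_i\mathbb E\,\Phi(c_i),\qquad\Phi(c)=\sum_b\big(c(b)-1/q\big)\log c(b).
$$
The same formula holds conditionally on $\Delta$. The Hessian of $\Phi$ is at least the identity, and $c_i$ is a conditional expectation of $c_i^\Delta$. Therefore
$$
-\frac d{dt}I(\Delta;Y_t)\ge\frac12\sum_i\|c_i^\Delta-c_i\|^2 .
$$
The same inequality holds for $\hat Y_t$. Both mutual informations lie between $0$ and $H(\Delta)$. Moreover, $\hat c_i^\Delta=c_i^\Delta$ whenever $\Delta_i=0$. Integrating over $[a,2a]$, we find $t$ in this interval with
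$$
\sum_i\|c_i-\hat c_i\|^2=o(n). \tag{23}
$$

The conditional law of $X_i$ given the coordinates of $Y_t$ other than the $i$th is
$$
\pi_i(b)=e^{v+t}\big(c_i(b)-(1-e^{-v-t})/q\big).
$$
Its posterior given all of $Y_t$ is proportional to $\pi_i(b)\,\nu_{v+t}(Y_{t,i}-b)$. Write this posterior as $\Gamma(c_i,Y_{t,i})$, and extend $\Gamma$ to every $c$ by first projecting $\pi$ onto the simplex. Since $\nu_{v+t}$ is bounded below, $\Gamma$ is Lipschitz in $c$, uniformly over $t\in[a,2a]$.

By (23) and the small weight of $\Delta$, equation (22) holds with
$$
\Psi(\hat Y_t)=n^{-1/2}\big(\Gamma(\hat c_i,\hat Y_{t,i})\big)_{i\le n}. \qquad ∎
$$

### Gaussian Setting

Choose $\tau=\tau_n\to0$ with $\|\tilde Y-Y\|^2/\tau=o(n)$. For fresh standard normal vectors $G,G'$, put
$$
\Delta=\tilde Y-Y+\sqrt\tau G',\qquad Y_t=Y+\sqrt tG,\qquad\hat Y_t=Y_t+\Delta .
$$
Then $\hat Y_t-Z$ is independent of $M^+$, and $\|\Delta\|^2=o(n)$. The Gaussian capacity bound gives
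$$
I(\Delta;Y_a)\le I(\Delta;Y)\le\frac{\|\tilde Y-Y\|^2}{2\tau}=o(n)
$$
and
$$
I(\Delta;\hat Y_a)\le I(\Delta;Y,\Delta+\sqrt aG)\le I(\Delta;Y)+\frac{\|\Delta\|^2}{2a}=o(n).
$$

Let $\rho_t$, $\hat\rho_t$ and $\rho_t^\Delta$ be the conditional expectations of $-G/\sqrt t$ given $Y_t$, $\hat Y_t$ and $(Y_t,\Delta)$, respectively. The first two are the scores of $Y_t$ and $\hat Y_t$. The third is the conditional score of either vector given $\Delta$. By de Bruijn's identity,
$$
-\frac d{dt}I(\Delta;Y_t)=\frac12\|\rho_t^\Delta-\rho_t\|^2,\qquad-\frac d{dt}I(\Delta;\hat Y_t)=\frac12\|\rho_t^\Delta-\hat\rho_t\|^2 .
$$
Integrating over $[a,2a]$, we find $t$ in this interval with $\|\rho_t-\hat\rho_t\|^2=o(n)$.

Tweedie's formula gives $\mathbb E[X|Y_t]=Y_t+(\sigma^2+t)\rho_t$. Hence (22) holds with
$$
\Psi(\hat Y_t)=n^{-1/2}\big(\hat Y_t+(\sigma^2+t)\hat\rho_t\big). \qquad ∎
$$

## Appendix D. Proof of Theorem 4

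### Part (i)

We first construct a source of length $k=n/2$ whose RD function has a linear segment.

Put $P=2(D-\sigma^2)$. Choose $0<\gamma\le1/(2(P+\sigma^2))$ so small that $r=\gamma P$ is below the capacity of the Gaussian channel with inputs $\pm\sqrt P$ and noise variance $2\sigma^2$. Draw $N=\lceil e^{kr}\rceil$ independent uniform words $x_1,\dots,x_N$ from $\{\pm\sqrt P\}^k$. Let $X$ be uniform on this list, and let $Y=X+W$.

Define
$$
\psi(y,z)=\gamma\big(|y|^2-|y-z|^2\big),\qquad E=\big\{|Y|^2-|W|^2\le kP+k^{3/4}\big\},
$$
and
$$
F_z(x)=\mathbb E\big[\mathbf 1_E\,e^{\psi(Y,z)}\,\big|\,X=x\big].
$$
Since $|Y|^2-|W|^2=kP+2\langle X,W\rangle$, we have $\Pr(E)\to1$. On $E$,
$$
\psi(Y,z)\le\gamma(kP+k^{3/4})+\gamma\big(2\langle W,z-X\rangle-|z-X|^2\big).
$$
Because $2\gamma\sigma^2\le1$, this gives $F_z(x)\le B:=e^{kr+\gamma k^{3/4}}$.

For $x$ uniform on the cube, $x+W$ is sub-Gaussian with variance proxy $P+\sigma^2$. The mean of $F_z(x)$ is therefore at most
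$$
\exp\big((2\gamma^2(P+\sigma^2)-\gamma)|z|^2\big)\le1 .
$$
Using $e^u\le1+2u$ on $[0,1]$ and $N/B\le2$, Markov's inequality gives
$$
\Pr\Big[\sum_{j=1}^NF_z(x_j)\ge k^2B\Big]\le e^{4-k^2}.
$$
The set $\mathcal Z$ of points of $k^{-1}\mathbb Z^k$ with norm at most $k+1$ has $e^{O(k\log k)}$ elements. By a union bound and the random-coding theorem, we can fix lists with two properties:

* $\max_{z\in\mathcal Z}\mathbb E[\mathbf 1_E\,e^{\psi(Y,z)}]\le e^{o(k)}$;
* the decoding error probability at noise variance $2\sigma^2$ tends to zero.

For any description with $Z\in\mathcal Z$, the Donsker–Varadhan inequality gives
$$
I(Y;M)=I(X,W;M)\ge\mathbb E[\mathbf 1_E\,\psi(Y,Z)]-o(k)\ge\mathbb E\,\psi(Y,Z)-o(k).
$$
The last step uses $\psi\le\gamma|Y|^2$ and $\mathbb E|Y|^4=O(k^2)$.

Take $Z$ to be $\mathbb E[Y|M]$, projected onto the ball of radius $k$ and rounded to $\mathcal Z$. By the same fourth-moment bound, projection and rounding change the distortion by $o(k)$. Thus, uniformly over descriptions,
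$$
I(Y;M)\ge\gamma\big(k(P+\sigma^2)-\mathsf{mmse}(Y|M)\big)-o(k)=\gamma\,\|\mathbb E[Y|M]\|^2-o(k). \tag{24}
$$

Now let the data consist of two independent copies $Y^{(1)},Y^{(2)}$ of this source. Decodability at noise variance $2\sigma^2$ implies A-S. By independence,
$$
I(Y^{(1)},Y^{(2)};M)\ge I(Y^{(1)};M)+I(Y^{(2)};M).
$$
Since $nD=2k\sigma^2+kP$, inequality (24) gives $\mathcal R(D)\ge kr-o(n)$.

Let $M'$ send the decoded word of the first half, and let $M$ send that of the second half. Each reconstructs the other half as zero. Both codes have log-size at most $kr+O(1)$ and distortion $nD+o(n)$. Clearly $\mathsf R(M')\to0$.

For $M^+=(M,f_n(Y))$ we have $I(Y^{(1)};M^+)=o(n)$. By (24), $\|\mathbb E[Y^{(1)}|M^+]\|^2=o(n)$. By Proposition 2(ii),
$$
\|\mathbb E[W^{(1)}|M^+]\|^2\le2\sigma^2I(W^{(1)};M^+)=o(n).
$$
Hence $\|\mathbb E[X^{(1)}|M^+]\|^2=o(n)$, and $\mathsf R(M^+)\to P/2=D-\sigma^2$. ∎

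### Part (ii)

Put $C=\frac12\log(1+\sigma^{-2})$. Let $X$ be uniform on a code with $|X|^2\le n$, log-size $nC+o(n)$, and vanishing error probability at noise variance $\sigma^2$. By Proposition 1 and Fano's inequality,
$$
\mathcal R(\sigma^2)=I(X;Y)=nC+o(n).
$$
The decoded word $M'$ is therefore a good description, and $\mathsf R(M')\to0$.

Put $w=\sigma^2(1+\sigma^2)$. Let $M=Y+\sqrt wG$, with $G$ a fresh standard normal vector, and let $Z=M/(1+\sigma^2)$. Since $\mathbb E|Y|^2\le n(1+\sigma^2)$, we have $\mathbb E|Y-Z|^2\le n\sigma^2$ and $I(Y;M)\le nC$. Thus $M$ is also good.

Let $e_n(\gamma)=\mathsf{mmse}(\bar X\,|\,\sqrt\gamma X+G)$. This function is nonincreasing and is at most $1/(1+\gamma)$. By the I-MMSE relation,
$$
\int_0^{\sigma^{-2}}e_n(\gamma)\,d\gamma\to2C=\int_0^{\sigma^{-2}}\frac{d\gamma}{1+\gamma}.
$$
Hence $e_n(\gamma)\to1/(1+\gamma)$ for every $\gamma<\sigma^{-2}$, as in [16].

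The description $M$ observes $X$ at signal-to-noise ratio $\gamma_0=1/(\sigma^2+w)<\sigma^{-2}$. Fix $\lambda>0$ with $\gamma_0+\lambda<\sigma^{-2}$. Inequality (9), with $T=\bar X$, gives
$$
\mathsf R(M,f_n(Y))\ge e_n(\gamma_0+\lambda)-o(1)\to\frac1{1+\gamma_0+\lambda}>0. \qquad ∎
$$
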